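# Sharp Rates for Divergence Estimation and Two-Sample Testing When Only the Density Ratio Is Smooth

Claude

*Autonomous unpublished manuscript*

## Abstract

Density ratio methods are meant to compare two distributions without modeling either of them. We determine how well this can be done from $n$ samples of each, when the ratio is bounded and has known Hölder smoothness $s$ on $[0,1]^d$ and the distributions are otherwise arbitrary. For every $f$-divergence whose generator is smooth and strongly convex on the range of the ratio, the minimax estimation error has order $n^{-1/2}+(n\log n)^{-2s/d}$. For $s<d/4$, the smallest divergence that a two-sample test can detect has order $n^{-3s/(2s+d)}$, which is larger than the classical threshold. More generally, we find the order of the smallest detectable increase of the divergence at every level between zero and a constant. If $s<d/4$ and the denominator density is confined to a known positive interval, there are instead infinitely many phase transitions near homogeneity, with exact constants given by Chebyshev polynomials.

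**Keywords:** two-sample test, density ratio estimation, Pearson divergence, minimax rate, tolerant testing, online least squares.

## 1 Introduction

Two sets of samples can be compared by estimating a divergence between their distributions $P$ and $P'$. This paper asks how accurate the comparison can be when assumptions are placed only on the ratio $r=\mathrm dP/\mathrm dP'$.

### 1.1 Motivation of Direct Divergence Estimation

Two very irregular distributions may have a simple ratio. This is the reason for fitting the ratio directly, as in the *least-squares two-sample test* of Sugiyama et al. (2011). For a ratio in a reproducing kernel Hilbert space, those authors bounded the error of a Pearson divergence estimator by an expression of the form $\epsilon_n^2+\epsilon_n\sqrt{\mathrm{PE}}$, where $\epsilon_n$ is the rate for learning $r$. Their bound therefore improves as the distributions approach each other.

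This raises two questions. What is the best possible accuracy at each level of the divergence? And is anything lost by knowing nothing about the distributions themselves?

### 1.2 Known Rates

When the densities are $s$-smooth, smooth integral functionals can be estimated at rate $n^{-1/2}$ above the threshold $s=d/4$ (Birgé & Massart, 1995; Krishnamurthy et al., 2014). The squared distance needed for testing is $n^{-4s/(4s+d)}$ (Ingster, 1987; Arias-Castro et al., 2018).

When smoothness is imposed on the ratio, Nguyen et al. (2010) and Holzmann and Meister (2026) obtained the rate $n^{-1/2}$ for the Kullback-Leibler divergence for $s>d/2$. Hagrass et al. (2024) obtained optimal tests under spectral conditions relative to the pooled distribution.

The closest results concern the expected conditional covariance in regression with a non-smooth design density (Robins et al., 2008; Liu et al., 2017; Newey & Robins, 2018; McClean et al., 2024). For designs bounded above and below, these works give the rate $n^{-1/2}$ for $s>d/4$, and upper bounds of about $n^{-2s/d}$ otherwise. The threshold $d/4$ and the exponent $2s/d$ are thus not new in themselves.

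### 1.3 Results and Their Sources

We prove three results for bounded Hölder ratios.

- Theorem 1 gives the minimax estimation rate, including its logarithmic factor, with no condition on $P'$.
- Theorem 2 gives the optimal testing accuracy at every level of the divergence up to a constant level, again with no condition on $P'$.
- Theorem 3 gives exact constants and an infinite sequence of critical exponents when $P'$ has a density bounded above and below.

Several ideas come from earlier work. The gain from $n$ to $n\log n$ by polynomial methods, and lower bounds by moment matching, are known for discrete distributions (Valiant & Valiant, 2011; Wu & Yang, 2016; Orlitsky et al., 2016). So is the masking of light cells by heavy cells (Chan et al., 2014). Canonne et al. (2022) studied the cost of tolerance in total variation. Kong and Valiant (2018) estimated explained variance through polynomials of an unknown covariance matrix, and the upper bound in Theorem 3 uses that idea. Our variance calculation follows the operator approach to averaged least squares (Bach & Moulines, 2013).

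The device that removes all conditions on $P'$ is to extrapolate the hold-out scores of an online least-squares learner. No Gram matrix is inverted, so no lower bound on its eigenvalues is needed.

### 1.4 Organization of This Paper

Section 2 describes the model and two learners. Section 3 treats divergence estimation, Section 4 treats testing, and Section 5 concludes. The proofs are in Appendices A–C.

## 2 Density Ratio Estimation

This section sets up the model and the components of our estimator.

### 2.1 Formulation

Fix $d\ge1$, $s>0$, $H>1$ and $0\le r_-<1<r_+<\infty$, and put
$$\beta:=2s/d .$$
Let $s_0$ be the largest integer below $s$. The norm $\|g\|_{C^s}$ is the maximum of the sup-norms of the derivatives of $g$ of order at most $s_0$ and the $(s-s_0)$-Hölder constants of those of order $s_0$.

The model $\mathcal P$ consists of all pairs of probability measures on $[0,1]^d$ such that
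$$\mathrm dP=r\,\mathrm dP',\qquad \|r\|_{C^s}\le H,\qquad r_-\le r\le r_+ .$$
The measure $P'$ may be singular or have atoms. We observe independent i.i.d. samples $\{x_i\}_{i=1}^n$ from $P$ and $\{x_i'\}_{i=1}^n$ from $P'$.

Constants in $\lesssim$ and $\asymp$ depend only on the fixed parameters and on the divergence. All statements are for sufficiently large $n$.

For each $i$, draw a fair sign $y_i$. Put $z_i=x_i$ if $y_i=1$, and $z_i=x_i'$ otherwise. The pairs $(z_i,y_i)$ are i.i.d., with
$$z_i\sim M:=\frac{P+P'}2,\qquad \mathrm E[y\mid z]=\eta(z):=\frac{r(z)-1}{r(z)+1}.$$
The set $\mathcal H$ of all possible $\eta$ is bounded in $C^s$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(M)$, and $|\cdot|$ for the Euclidean norm.

We split the indices into five equal parts. This affects only constants, so we also write $n$ for the size of each part.

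### 2.2 A Pilot Estimator

For dyadic $\delta=2^{-j}\in[1/n,1]$, take a minimal $(\delta/8)$-net of $\mathcal H$ in the sup-norm. Let $\mathcal A_\delta$ consist of the sets $\{g-g'>3\delta/4\}$ with $g,g'$ in the net. The $\delta$-entropy of a Hölder ball is $O(\delta^{-d/s})$ (Kolmogorov & Tikhomirov, 1959). Hence, for a large constant $C$,
$$e_\delta:=C\delta^{-d/s}\ge\log|\mathcal A_\delta|+j+1 .$$

Using the first part of the data, with $n_A$ the number of $z_i$ in $A$, define
$$\mathrm{crit}(g):=\max_{\delta}\max_{A\in\mathcal A_\delta}\frac{\delta}{e_\delta}\left(\Big|\sum_{z_i\in A}(y_i-g(z_i))\Big|-\frac{\delta n_A}{8}\right).$$
Let $\widehat\eta$ be an element of a countable dense subset of $\mathcal H$ that minimizes this criterion to within $1$. Put $\widehat r:=(1+\widehat\eta)/(1-\widehat\eta)$.

### 2.3 Online Least Squares

Choose a depth $J$ and put $k:=2^{Jd}$. For each $j\le J$ and each dyadic cube $Q$ of side $2^{-j}$ with corner $x_Q$, take all monomials of degree at most $s_0$ in $2^j(x-x_Q)$. Multiply them by $c\,1_Q(x)/(J-j+1)$. These functions form a feature vector $\phi$ of dimension $d_\phi\lesssim k$. The constant $c$ is chosen so that $|\phi|\le1$.

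When $s<d/4$, we also divide the domain into *blocks*:

1. Number the finest cubes so that every dyadic cube occupies consecutive numbers.
2. Give each observation a key, equal to the number of its cube plus an independent uniform variable on $[0,1)$. Regard the key as part of $z$.
3. Cut the key axis at every $\lceil\sqrt n\rceil$-th order statistic of the second part of the data. This gives at most $\sqrt n+1$ blocks.
4. Give each block its own copy of the features, set to zero outside the block.

We keep the symbols $\phi$ and $d_\phi$ for the resulting vector and its dimension. The bound $|\phi|\le1$ still holds.

For a bounded response $U=U(z,y)$, one pass through the third part of the data gives
$$\theta_0=0,\qquad \theta_t=\theta_{t-1}+\big(U_t-g_{t-1}(z_t)\big)\phi(z_t),\qquad g_t:=\theta_t^\top\phi . \tag{1}$$

## 3 Divergence Estimation

We now combine the two learners and state the accuracy of the result.

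### 3.1 Formulation

Let $f$ be infinitely differentiable, with $f''>0$, on a neighborhood of $[r_-,r_+]$. Normalize it so that $f(1)=f'(1)=0$. The target is
$$D:=\int f(r)\,\mathrm dP' .$$
This covers the Pearson divergence. If $r_->0$, it also covers the Kullback-Leibler, squared Hellinger and Jensen-Shannon divergences.

Put $F(t):=(1-t)f\big(\frac{1+t}{1-t}\big)$. Then $F(0)=F'(0)=0$ and $F''(\eta)=4f''(r)/(1-\eta)^3$, so
$$D=\int F(\eta)\,\mathrm dM\asymp\|\eta\|^2 . \tag{2}$$

### 3.2 Extrapolation of Hold-Out Scores

Let $V=V(z,y)$ be a second bounded response, and put $a:=\mathrm E[U\mid z]$ and $b:=\mathrm E[V\mid z]$. To estimate $\langle a,b\rangle$, compute on the fourth part of the data the scores
$$\widehat h_t:=\frac1n\sum_iV_i\,g_t(z_i).$$
For an integer $2\le m\le n$, let $w:=\lfloor n/m\rfloor$. Define the polynomial $q(x)=\sum_{j<m}q_jx^j$ through the Fejér kernel:
$$q(\cos^2\vartheta)=\frac{\sin^2m\vartheta}{m^2\sin^2\vartheta}.$$
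The extrapolated score is
$$\widehat S_m(U,V):=\sum_{j=0}^{m-1}\frac{q_j}{w}\sum_{t=jw+1}^{(j+1)w}\widehat h_t . \tag{3}$$
Its bias obeys the same bound as that of a learner run for about $mn$ steps. The price is a variance factor exponential in $m$.

Take $U=y-\widehat\eta(z)$ and $V=\frac12F''(\widehat\eta(z))\,U$. Our divergence estimator is
$$\widehat D:=\frac1n\sum_if'(\widehat r(x_i))+\frac1n\sum_i\big[f(\widehat r)-\widehat rf'(\widehat r)\big](x_i')+\widehat S_m(U,V), \tag{4}$$
where the sums run over the fifth part. For the Pearson divergence, the first two terms are the Legendre-Fenchel variant listed in the conclusions of Sugiyama et al. (2011).

The tuning parameters are
$$\begin{aligned}
&m=2, &&k\asymp n^{2d/(4s+d)} &&\text{if } s\ge d/4,\\
&m=\big\lfloor\tfrac{1-2\beta}{4}\log_{50}n\big\rfloor, &&k\asymp n\log n &&\text{if } s<d/4 .
\end{aligned}$$

### 3.3 Theoretical Properties

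**Theorem 1.** *In the setting of Sections 2.1 and 3.1,*
$$\inf_{\widetilde D}\sup_{\mathcal P}\mathrm E|\widetilde D-D|\asymp n^{-1/2}+(n\log n)^{-2s/d},$$
*and $\widehat D$ attains this rate. If $s\ge d/4$, then every pair in $\mathcal P$ satisfies*
$$\mathrm E|\widehat D-D|\lesssim n^{-4s/(4s+d)}+\sqrt{D/n}. \tag{5}$$
*If $s>d/4$ and each of the first four parts is reduced to $\lfloor n/\log n\rfloor$ indices, then, uniformly over $\mathcal P$,*
$$\widehat D=\frac1n\sum_{i=1}^nf'(r(x_i))+\frac1n\sum_{i=1}^n\big[f(r)-rf'(r)\big](x_i')+o_p(n^{-1/2}). \tag{6}$$

The proof is in Appendix A.

By Eq.(6), above the threshold $d/4$ the estimator behaves to first order as if the true ratio had been inserted, whatever $P'$ is. Below the threshold, the error is polynomially larger than the classical $n^{-4s/(4s+d)}$.

## 4 Two-Sample Test with Tolerance

This section measures the attainable accuracy separately at each level of the divergence.

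### 4.1 Formulation

Consider testing
$$D\le\Delta\qquad\text{against}\qquad D\ge\Delta+\rho .$$
Define the *resolution* $\rho_n(\Delta)$ as the infimum of those $\rho>0$ for which some test has worst-case type-I and type-II errors over $\mathcal P$ summing to at most $1/3$. The case $\Delta=0$ is the ordinary two-sample problem.

### 4.2 Theoretical Properties

**Theorem 2.** *In the setting of Sections 2.1 and 3.1, there is $\Delta_0>0$ such that the following holds uniformly in $\Delta\in[0,\Delta_0]$. If $s\ge d/4$, then*
$$\rho_n(\Delta)\asymp n^{-4s/(4s+d)}+\sqrt{\Delta/n}.$$
*If $s<d/4$, then*
$$\rho_n(\Delta)\asymp\left(\frac{\bar\Delta}{n\log(1+\sqrt n\,\bar\Delta)}\right)^{\frac{2s}{2s+d}},\qquad \bar\Delta:=\min\big\{\Delta+n^{-1/2},\ (n\log n)^{-2s/d}\big\}. \tag{7}$$

The proof is in Appendix B. The optimal test thresholds either $\widehat D$ or $\widehat S_m(y,y)$.

Eq.(7) has three regimes. Up to $\Delta\asymp n^{-1/2}$, tolerance is free and the resolution is $n^{-3s/(2s+d)}$. It then grows as a fractional power of $\Delta$, up to the logarithm. From $\Delta\asymp(n\log n)^{-2s/d}$ onward, testing is as hard as estimation.

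### 4.3 Bounded Densities

Fix $0<p_-<1<p_+<\infty$. Let $\rho_n^{\mathrm b}$ be the resolution over those pairs in $\mathcal P$ for which $P'$ has a Lebesgue density with values in $[p_-,p_+]$. With $T_m$ the Chebyshev polynomial of the first kind, put
$$\kappa_m:=\frac{2s(m+1)}{4s+md},\qquad \tau_m:=T_m\!\left(\frac{p_++p_-}{p_+-p_-}\right).$$
For $s<d/4$, the exponents $\kappa_m$ decrease from $\kappa_1=4s/(4s+d)$ to $2s/d$.

**Theorem 3.** *Let $s<d/4$ and $\Delta=n^{-\kappa}$. If $\kappa_{m+1}<\kappa<\kappa_m$ for some $m\ge1$, then*
$$\lim_{n\to\infty}\frac{\Delta+\rho_n^{\mathrm b}(\Delta)}{\Delta}=\frac{\tau_m+1}{\tau_m-1}.$$
*If $0<\kappa\le2s/d$, the limit is $1$.*

The proof is in Appendix C.

Between two consecutive exponents, the divergence can be determined up to an explicit factor and no better. Even a polynomial increase in the sample size leaves this factor unchanged until the next exponent is crossed.

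### 4.4 Numerical Example

Take a Lipschitz ratio in dimension $8$. With $P'$ unrestricted, the detection threshold is $n^{-3/10}$ and the estimation error is $(n\log n)^{-1/4}$. If $P'$ has a density in $[1/2,2]$, Theorem 3 gives the following factors.

| Level $n^{-\kappa}$ | Smallest distinguishable factor |
|---|---|
| $3/10<\kappa<1/3$ | $4$ |
| $2/7<\kappa<3/10$ | $25/16$ |
| $5/18<\kappa<2/7$ | $196/169$ |

## 5 Conclusions

For bounded Hölder ratios, ignorance of the underlying distributions leaves the classical rates intact exactly when $s\ge d/4$. Below this threshold, we identified the loss from exact homogeneity up to a constant level of divergence.

The results have limits. The sample sizes are equal, and the procedures use the parameters of the class. The pilot estimator is defined through nets and is not computationally efficient, although the statistic (3) is. The lower bounds for $s<d/4$ in Theorems 1 and 2 use densities that are not uniformly bounded above and below. For bounded densities and $s<d/4$, Theorems 1 and 3 determine the global estimation error only as $n^{-2s/d+o(1)}$.

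## A Proof of Theorem 1

The lower bound follows from the lower bound of Theorem 2 at $\Delta=\Delta_0$. Indeed, by Markov's inequality, an estimator with worst-case error $e$ gives $\rho_n(\Delta)\le12e$. We prove the upper bounds here.

In Steps 2–4 we condition on the first two parts of the data. Put
$$\Sigma:=\mathrm E[\phi\phi^\top],\qquad Lg:=\phi^\top\mathrm E[\phi g].$$
The operator $L$ is self-adjoint on $L^2(M)$ with spectrum in $[0,1]$, and $\operatorname{tr}\Sigma\le1$.

### Step 1. Bounding the pilot error

**Lemma 1.** *We have $\mathrm E\|\widehat\eta-\eta\|^2\lesssim n^{-2s/(2s+d)}$ and*
$$\mathrm E\int|\widehat\eta-\eta|^3\,\mathrm dM\lesssim n^{-3s/(2s+d)}+\frac{\log n}n .$$

*Proof.* Hoeffding's inequality, conditionally on the $z_i$, gives
$$\mathrm{Prob}\Big(\Big|\sum_{z_i\in A}(y_i-\eta(z_i))\Big|>\frac{\delta n_A}8+\frac{te_\delta}\delta\Big)\le2e^{-te_\delta/4}.$$
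Since $\mathrm Ee^{-n_A}\le e^{-nM(A)/2}$, we also have $\mathrm{Prob}(nM(A)/2-n_A>te_\delta)\le e^{-te_\delta}$. By a union bound, there is a random variable $R\ge0$ with $\mathrm ER\lesssim1$ such that
$$\mathrm{crit}(\eta)\le R,\qquad nM(A)\le2n_A+2Re_\delta\quad\text{for all $\delta$ and }A\in\mathcal A_\delta .$$

Let $v=\widehat\eta-\eta$. The net points nearest to $\widehat\eta$ and $\eta$ give a set $A\in\mathcal A_\delta$ with $\{v>\delta\}\subset A\subset\{v>\delta/2\}$. As $\mathrm{crit}(\widehat\eta)\le R+1$,
$$\frac{\delta n_A}2\le\sum_{z_i\in A}v(z_i)\le\frac{\delta n_A}4+\frac{(2R+1)e_\delta}\delta .$$
The same argument applies to $-v$. Hence $\mathrm EM(|v|>\delta)\lesssim\delta^{-2-d/s}/n$, and by monotonicity this holds for all $\delta\in[1/n,2]$. Integrate against $2\delta\,\mathrm d\delta$ and $3\delta^2\,\mathrm d\delta$, using the trivial bound $1$ for $\delta\le n^{-s/(2s+d)}$. □

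### Step 2. Approximation by the features

**Lemma 2.** *Let $\|a\|_{C^s}\lesssim1$, and assume $k\ge n$ if $\beta<1/2$. There is a vector $\theta$ with*
$$\|a-\theta^\top\phi\|_\infty^2\lesssim k^{-\beta},\qquad|\theta|^2\lesssim\Theta:=k^{\max(1-\beta,\,1/2)}.$$
*Consequently, if $0\le\psi\le1$ and $\lambda\psi(\lambda)\le1/\Lambda$ on $[0,1]$, then*
$$\langle a,\psi(L)a\rangle\lesssim k^{-\beta}+\Theta/\Lambda . \tag{8}$$

*Proof.* Let $a^{(j)}$ be the piecewise Taylor polynomial of $a$ on the cubes of level $j$, and let $a^{(-1)}=0$. Then $\|a-a^{(j)}\|_\infty\lesssim2^{-js}$. By equivalence of norms on polynomials, $a^{(j)}-a^{(j-1)}$ has coefficients $O(2^{-js})$ in the rescaled monomials. These differences sum to $a^{(J)}$.

Suppose there are $B$ blocks, with $B=1$ if no blocks are used. Cubes and blocks are intervals of keys, so at most $2^{jd}+B-1$ cube-block pairs intersect at level $j$. Therefore
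$$|\theta|^2\lesssim\sum_{j\le J}(J-j+1)^2\,2^{-2js}\,(2^{jd}+B-1).$$
For $\beta\ge1/2$ this is $O(\sqrt k)$. For $\beta<1/2$ it is $O(k^{1-\beta}+\sqrt n\log^2k)=O(k^{1-\beta})$.

Finally, $\langle a,\psi(L)a\rangle\le2\|a-\theta^\top\phi\|^2+2\theta^\top\Sigma\psi(\Sigma)\theta$, which gives Eq.(8). □

### Step 3. The mean of the extrapolated score

Taking expectations in Eq.(1) gives
$$a_t:=\mathrm Eg_t=(I-(I-L)^t)a .$$
Define $b_t$ from $b$ in the same way.

**Lemma 3.** *We have $\mathrm E\widehat S_m=\langle a,b\rangle-\langle b,\psi_m(L)a\rangle$, where on $[0,1]$*
$$0\le\psi_m\le1,\qquad\lambda\psi_m(\lambda)\le\frac2{mn},\qquad1-\psi_m(\lambda)\gtrsim\min(1,mn\lambda).$$
*Moreover, $\sum_j|q_j|\le6^m$.*

*Proof.* Put $x=(1-\lambda)^w$. Since $q(1)=1$, the formula holds with
$$\psi_m(\lambda)=q(x)\cdot\frac1w\sum_{t=1}^w(1-\lambda)^t .$$
We have $0\le q\le1$ and $(1-x)q(x)\le m^{-2}$ on $[0,1]$. Thus $\lambda\psi_m\le1/(m^2w)\le2/(mn)$.

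Write $x=\cos^2\vartheta$ with $\vartheta\in[0,\pi/2]$. If $\vartheta\ge\pi/m$, then $q(x)\le1/4$. Otherwise, concavity gives $\sin(m\vartheta/2)\le(m/2)\sin\vartheta$, so $q(x)\le\cos^2(m\vartheta/2)$ and
$$1-q(x)\ge(m\vartheta/\pi)^2\ge m^2(1-x)/\pi^2 .$$
The third bound follows from $1-x\ge\min(1,w\lambda)/2$.

By the Fourier expansion of the Fejér kernel, $q$ is a convex combination of the polynomials $T_j(2x-1)$, $j<m$. The absolute values of the coefficients of $T_j(2x-1)$ sum to $T_j(3)\le6^j$. □

### Step 4. The variance of the extrapolated score

**Lemma 4.** *Let $u,v$ be functions bounded by a constant, and put*
$$A:=\frac1n\sum_{t=0}^n\big(\|a_t-u\|^2+\|b_t-v\|^2\big),\qquad\Gamma:=1+\sup_{t\le n,\,z}\mathrm Eg_t(z)^2 .$$
*Then*
$$\operatorname{Var}\widehat S_m\lesssim50^m\left(\frac{\min(d_\phi,n)}{n^2}+\frac{\|u\|^2+\|v\|^2+\Gamma A}n\right). \tag{9}$$
*Also, $\Gamma\lesssim1+nA+\max_t\|a_t\|_\infty^2$. If blocks are used, the expectation of $\Gamma$ over the first two parts of the data is $O(\sqrt n)$.*

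*Proof.*

**Bounding a single iterate.** Write $\phi_t=\phi(z_t)$, $\widetilde\theta_t=\theta_t-\mathrm E\theta_t$ and $C_t=\operatorname{Cov}\theta_t$. The vector $\widetilde\theta_t$ is the sum of $(I-\phi_t\phi_t^\top)\widetilde\theta_{t-1}$ and the centered version of $(U_t-a_{t-1}(z_t))\phi_t$. These terms are uncorrelated, because $\widetilde\theta_{t-1}$ is centered and independent of observation $t$. So, for a constant $c_0$,
$$C_t\preceq\mathcal T(C_{t-1})+c_0\Sigma+2\mathrm E[(a_{t-1}-u)^2\phi\phi^\top],$$
where $\mathcal T(C):=\mathrm E[(I-\phi\phi^\top)C(I-\phi\phi^\top)]$.

The map $\mathcal T$ is linear and order preserving. It satisfies $\mathcal T(I)\preceq I-\Sigma$, and $\operatorname{tr}\mathcal T(C)\le\operatorname{tr}C-\operatorname{tr}(\Sigma C)$ for $C\succeq0$. By induction, $C_t\preceq c_0I+\Omega_t$, where
$$\Omega_0=0,\qquad\Omega_t=\mathcal T(\Omega_{t-1})+2\mathrm E[(a_{t-1}-u)^2\phi\phi^\top].$$
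Summing the trace inequality gives $\operatorname{tr}\Omega_t+\sum_{j<t}\operatorname{tr}(\Sigma\Omega_j)\le2nA$. With $G_t:=(a_t-u)^2+\phi^\top\Omega_t\phi$, we obtain
$$\mathrm Eg_t(z)^2\lesssim1+G_t(z),\qquad\sum_{t<n}\int G_t\,\mathrm dM\le3nA . \tag{10}$$
The first bound on $\Gamma$ follows as well.

**Bounding averaged iterates.** For $N\le n$, put $\bar g=n^{-1}\sum_{t\le N}g_t$. Let $\xi_t$ be $(U_t-g_{t-1}(z_t))\phi_t$ minus its conditional mean given the past. These are martingale differences, and
$$\mathrm E\xi_t\xi_t^\top\preceq\int W_t\,\phi\phi^\top\mathrm dM,\qquad W_t\lesssim\min(\Gamma,1+G_{t-1}).$$
Since $\widetilde\theta_t=(I-\Sigma)\widetilde\theta_{t-1}+\xi_t$,
$$\sum_{t\le N}\widetilde\theta_t=\sum_{t\le N}B_t\xi_t,\qquad B_t:=\sum_{i=0}^{N-t}(I-\Sigma)^i .$$

We have $0\preceq B_t\Sigma\preceq I$ and $B_t\preceq nI$. Hence $B_t\Sigma B_t\preceq nI$ and $\operatorname{tr}[(B_t\Sigma)^2]\le\min(d_\phi,n)$. By Eq.(10),
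$$\mathrm E\|\bar g-\mathrm E\bar g\|^2\le\frac1{n^2}\sum_t\int W_t\,\phi^\top B_t\Sigma B_t\phi\,\mathrm dM\lesssim\frac{\min(d_\phi,n)}n+A .$$
In addition, $\|\mathrm E\bar g\|^2\lesssim\|u\|^2+A$.

Next, $\phi^\top B_t\mathrm E[b\phi]=b_{N-t+1}$. Therefore
$$\begin{aligned}
\operatorname{Var}\langle b,\bar g\rangle&\le\frac1{n^2}\sum_t\int W_t\,b_{N-t+1}^2\,\mathrm dM\\
&\lesssim\frac1{n^2}\sum_t\left(\int(1+G_{t-1})v^2\,\mathrm dM+\Gamma\|b_{N-t+1}-v\|^2\right)\lesssim\frac{\|v\|^2+\Gamma A}n .
\end{aligned}$$

Given the training data, $n^{-1}\sum_{t\le N}\widehat h_t$ has mean $\langle b,\bar g\rangle$ and variance $O(\|\bar g\|^2/n)$. Its total variance is thus at most a constant times the bracket in Eq.(9). The statistic (3) is a linear combination of these partial sums, with total absolute weight at most $4m6^m$. This proves Eq.(9).

**Using the blocks.** From Eq.(1),
$$|\theta_t|^2\le|\theta_{t-1}|^2+U_t^2-g_{t-1}(z_t)^2 .$$
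Only the coordinates of the block containing $z_t$ change. So the squared norm of the coordinates of a block is at most a constant times its number of training points. It follows that $\Gamma\lesssim1+n\max M(\text{block})$.

Each block has mass at most $2/\sqrt n$ plus twice the Kolmogorov distance between the empirical and true laws of the key. That distance has mean $O(n^{-1/2})$ by the Dvoretzky-Kiefer-Wolfowitz inequality. □

### Step 5. Combining the bounds

For the responses in Eq.(4), we have $a=\eta-\widehat\eta$ and $b=\frac12F''(\widehat\eta)a$. Both are bounded in $C^s$. Direct differentiation gives
$$F(\widehat\eta)+F'(\widehat\eta)(1-\widehat\eta)=2f'(\widehat r),\qquad F(\widehat\eta)-F'(\widehat\eta)(1+\widehat\eta)=2\big[f(\widehat r)-\widehat rf'(\widehat r)\big].$$
Since $\mathrm dP=(1+\eta)\mathrm dM$ and $\mathrm dP'=(1-\eta)\mathrm dM$, the first two terms of Eq.(4) have conditional mean $\int[F(\widehat\eta)+F'(\widehat\eta)a]\,\mathrm dM$. Their conditional variance is $O(\|\widehat\eta\|^2/n)$. Taylor's formula and Eq.(2) now give
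$$\mathrm E|\widehat D-D|\lesssim\sqrt{\frac{D+\mathrm E\|a\|^2}n}+\mathrm E\int|a|^3\,\mathrm dM+\mathrm E|\widehat S_m-\langle a,b\rangle| . \tag{11}$$
By Lemma 3, Eq.(8) and the Cauchy-Schwarz inequality, the conditional bias of $\widehat S_m$ is
$$O\big(k^{-\beta}+\Theta/(mn)\big). \tag{12}$$

We apply Lemma 4 with $(u,v)=(a,b)$. Put $A_0:=k^{-\beta}+\Theta/n$, and write $a=\theta^\top\phi+e$ as in Lemma 2. We have $\sum_{t\ge0}\theta^\top\Sigma(I-\Sigma)^{2t}\theta\le|\theta|^2$, and likewise for $b$. Hence $A\lesssim A_0$. Moreover,
$$\mathrm E\theta_t-\theta=-(I-\Sigma)^t\theta+\sum_{i<t}(I-\Sigma)^i\,\mathrm E[e\phi]$$
has norm at most $|\theta|+\sqrt n\|e\|$. Thus $\|a_t\|_\infty^2\lesssim1+nA_0$, and so $\Gamma\lesssim1+nA_0$.

**Case $s\ge d/4$.** Here $A_0\asymp\sqrt k/n\asymp n^{-4s/(4s+d)}$. Lemma 1 gives $\mathrm E\|a\|^2\lesssim k/n$ and $\mathrm E\int|a|^3\mathrm dM\lesssim A_0$. The bias (12) is $O(A_0)$. The expected conditional variance is $O(k/n^2+A_0/n+A_0^2)=O(A_0^2)$. So Eq.(11) gives Eq.(5).

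Now let $s>d/4$ and use the smaller auxiliary parts. The last two terms of Eq.(11) are then $O((n/\log n)^{-4s/(4s+d)})=o(n^{-1/2})$. By Lemma 1, replacing $\widehat r$ by $r$ in the centered sums of Eq.(4) changes them by $o(n^{-1/2})$ in $L^2$. Restoring the $o(n)$ omitted observations has an effect of the same order. This proves Eq.(6).

**Case $s<d/4$.** The bias (12) is $O((n\log n)^{-\beta})$. By the block bound on $\Gamma$, the expected conditional variance is at most a constant times
$$n^{(1-2\beta)/4}\big(n^{-1}+n^{-1/2-\beta}\log n\big)=o\big((n\log n)^{-2\beta}\big).$$
The other terms in Eq.(11) are $O(n^{-1/2}+n^{-3\beta/(2+2\beta)})$. They are negligible because $\beta<1/2$. □

## B Proof of Theorem 2

For $\beta<1/2$, put $\ell:=\log(1+\sqrt n\bar\Delta)$, and let $\rho_*$ be the right-hand side of Eq.(7). Since $n^{-1/2}\le\bar\Delta\le(n\log n)^{-\beta}$, we have
$$\rho_*=\Big(\frac{n\ell\rho_*}{\bar\Delta}\Big)^{-\beta},\qquad\bar\Delta\lesssim\rho_*,\qquad n^{-\frac{3\beta}{2+2\beta}}\lesssim\rho_*\lesssim(n\log n)^{-\beta}. \tag{13}$$

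### Step 1. Upper bounds

Suppose first that $\beta\ge1/2$, or that $\beta<1/2$ and $\bar\Delta=(n\log n)^{-\beta}$. Reject when $\widehat D>\Delta+\rho/2$. Markov's inequality and the upper bounds of Theorem 1 give the claim. When applying Eq.(5) under the alternative, use $\sqrt{D}\le\sqrt\Delta+\sqrt{D-\Delta}$ and $n\rho\to\infty$.

It remains to treat $\beta<1/2$ with $\bar\Delta=\Delta+n^{-1/2}$. Use $\widehat S_m(y,y)$ with
$$m=2+\lfloor\log_{50}(\sqrt n\bar\Delta)\rfloor\asymp\ell,\qquad k\asymp mn\rho_*/\bar\Delta,\qquad k\ge mn .$$
By Eq.(13), this choice is possible and $k^{-\beta}\asymp\rho_*$. Condition on the blocks. With probability at least $0.99$, they satisfy $\Gamma\lesssim\sqrt n$. Let $S$ be the conditional mean of the statistic.

Under the null, Lemma 3 gives $0\le S\le\|\eta\|^2\lesssim\bar\Delta$. For any pair, Lemma 3 and Eq.(8) with $\psi(\lambda)=(1-k\lambda)_+$ give
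$$S\gtrsim\frac{mn}k\langle\eta,\min(I,kL)\eta\rangle\ge\frac{mn}k\big(\|\eta\|^2-Ck^{-\beta}\big).$$
So $D\ge C_1\rho_*$ implies $S\gtrsim C_1\bar\Delta$ once $C_1$ is large.

Apply Lemma 4 with $u=v=0$. Then $A\lesssim\langle\eta,\min(I,nL)\eta\rangle\lesssim S$, and
$$\operatorname{Var}\widehat S_m\lesssim\sqrt n\bar\Delta\Big(\frac1n+\frac S{\sqrt n}\Big)\le\bar\Delta(\bar\Delta+S).$$
Reject when $\widehat S_m>C_2\bar\Delta$. Choose first $C_2$ and then $C_1$ large. By Chebyshev's inequality, both errors are at most $1/6$.

### Step 2. A random-cell model

Fix a nonzero smooth function $\zeta$ with $|\zeta|\le1$ that is supported inside the unit cube and odd under $x_1\mapsto1-x_1$. Let $\zeta_Q$ be its rescaling to a cube $Q$. Given disjoint cubes with intensities $\lambda_Q\ge0$, let $P'$ be uniform on each cube with mass proportional to $\lambda_Q$, and put
$$r=1+\sum_Q\varepsilon_Q\zeta_Q .$$
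This defines a pair in $\mathcal P$ if each $|\varepsilon_Q|$ is at most a small constant times $(\text{side of }Q)^s$. Its divergence is
$$D=\frac{\sum_Q\lambda_Q\Phi(\varepsilon_Q)}{\sum_Q\lambda_Q},\qquad\Phi(\varepsilon):=\int f(1+\varepsilon\zeta(x))\,\mathrm dx .$$
The function $\Phi$ is even, with $\Phi(0)=0$ and $\Phi''\asymp1$ near zero.

Give the two samples independent Poisson sizes with mean $\frac12\sum_Q\lambda_Q$. In all our constructions, $\sum_Q\lambda_Q\ge3n$ with probability tending to one. Each sample then has at least $n$ points with probability tending to one. It therefore suffices to prove lower bounds in the Poisson experiment, in which the cells are independent.

Let $\mu$ be a probability measure on $[0,\infty)$, and let $\alpha_0\le\mu/2$ and $\alpha_1\le\mu$ be measures. Under prior $i\in\{0,1\}$, each of $k$ cells independently draws $\lambda\sim\mu$ and is *active* with probability $(\mathrm d\alpha_i/\mathrm d\mu)(\lambda)$. Active cells have amplitude $\pm\varepsilon$ with a fair sign. The others have amplitude zero. Write $\mathrm{Po}_N(\lambda)=e^{-\lambda}\lambda^N/N!$.

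**Lemma 5.** *The chi-square divergence of the data in one cell under prior 1 from those under prior 0 satisfies*
$$\chi^2\le2\sum_{N\ge2}c_N\frac{\big(\int\mathrm{Po}_N\,\mathrm d(\alpha_1-\alpha_0)\big)^2}{\int\mathrm{Po}_N\,\mathrm d\mu},$$
*where $c_N:=\frac12[(1+\varepsilon^2)^N+(1-\varepsilon^2)^N]-1\le2^N\varepsilon^4$.*

*Proof.* The number $N$ of points in a cell is Poisson with mean $\lambda$, whether or not the cell is active. Given $N$ and the sign, the labeled points of an active cell are i.i.d. Their density relative to the inactive law is $1\pm\varepsilon\zeta_Q(x)1\{y=1\}$.

Let $R_N$ be the joint density averaged over the sign. Then $R_0=R_1=1$, and $\mathrm E(R_N-1)^2\le c_N$ under the inactive law. Under prior $i$, the density at count $N$ is
$$\int\mathrm{Po}_N\,\mathrm d\mu+(R_N-1)\int\mathrm{Po}_N\,\mathrm d\alpha_i .$$
For $i=0$, this is at least half of its first term. Integrating the squared difference divided by this lower bound proves the lemma. □

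The total variation distance between the two experiments is at most $\frac12(e^{k\chi^2}-1)^{1/2}$. So it is enough to make $k\chi^2$ a small constant, while each prior is supported on its hypothesis with probability tending to one.

In Steps 3 and 4, the $k$ cells tile $[0,1/2]^d$. The cube $[1/2,1]^d$ is a *background* cell, with intensity $8n$ and amplitude $\varepsilon_0\ge0$ under both priors. We will always have $\varepsilon_0\lesssim\sqrt\Delta$, which is admissible if $\Delta_0$ is small.

### Step 3. Lower bound for $s\ge d/4$

This is the classical argument of Ingster (1987). Take $k\asymp n^{2d/(4s+d)}$ and $\varepsilon^2=c\sqrt k/n$ with $c$ small. Let $\mu=\alpha_1$ be the point mass at $n/k$, and let $\alpha_0=0$. Choose $\varepsilon_0$ so that $8\Phi(\varepsilon_0)/9=\Delta$. The two divergences are $\Delta$ and $\Delta+\Phi(\varepsilon)/9$, while
$$k\chi^2\le2k\big(\cosh(n\varepsilon^2/k)-1\big)\lesssim c^2 .$$
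Thus $\rho_n(\Delta)\gtrsim n^{-4s/(4s+d)}$.

For the other term, use the background cell alone, with amplitudes $\varepsilon_0$ and $\varepsilon_0+c/\sqrt n$, where $\Phi(\varepsilon_0)=\Delta$. The Kullback-Leibler divergence between the two experiments is $O(c^2)$. The values of $D$ differ by at least a constant times $\sqrt{\Delta/n}$.

### Step 4. Lower bound for $s<d/4$

**Constructing the priors.** Put $m=\lceil\ell\rceil$ and $t=c_1\bar\Delta/\rho_*$. By Eq.(13), we can fix $c_1$ so that $t\le1/8$. Set
$$x_j=\frac{j^2}{16m}\quad(0\le j\le m),\qquad\lambda_0=tx_1 .$$
Let $l_j$ be the Lagrange basis polynomials for the nodes $x_0,\dots,x_m$. For $j\ge1$,
$$|l_j(\lambda_0)|\le\frac t{j^2}\prod_{\substack{1\le i\le m\\ i\ne j}}\frac{i^2}{|i^2-j^2|}=\frac t{j^2}\cdot\frac{2(m!)^2}{(m-j)!\,(m+j)!}\le\frac{2t}{j^2}.$$
Define the signed measure
$$\sigma=\begin{cases}\delta_{\lambda_0}-\sum_{j=1}^ml_j(\lambda_0)\delta_{x_j}&\text{if }\Delta>n^{-1/2},\\[2pt] \delta_{\lambda_0}&\text{otherwise.}\end{cases}$$
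Let $\sigma_1$ and $\sigma_0$ be its positive and negative parts, with total masses $\omega_1$ and $\omega_0$. Then
$$\omega_0\le4t,\qquad\omega_1-\omega_0\ge1/2,\qquad\omega_0+\omega_1\le3/2 .$$

Let $k$ be the smallest $d$-th power that is at least $4n/\lambda_0$. By Eq.(13), $k^{-\beta}\asymp\rho_*$, so $\varepsilon^2=c_2\rho_*$ is admissible for small $c_2$. Put
$$\alpha_i(\mathrm d\lambda)=\frac n{k\lambda}\sigma_i(\mathrm d\lambda),\qquad\mu(\mathrm d\lambda)=2(\alpha_0+\alpha_1)(\mathrm d\lambda)+\frac nke^{-\lambda}\mathrm d\lambda+c_*\delta_0(\mathrm d\lambda).$$
The first two terms of $\mu$ have total mass at most $4n/(k\lambda_0)\le1$. We choose $c_*\ge0$ to make $\mu$ a probability measure.

**Bounding the distance between the experiments.** We claim that, for $N\ge2$,
$$\Big|\int\mathrm{Po}_{N-1}\,\mathrm d\sigma\Big|\lesssim\lambda_0\,3^{-m-N}. \tag{14}$$
If $\Delta\le n^{-1/2}$, then $m\le2$, and the claim follows from $\mathrm{Po}_{N-1}(\lambda_0)\le\lambda_0/(N-1)!$.

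Otherwise, since $\mathrm{Po}_{N-1}(0)=0$, the integral is the error at $\lambda_0$ of polynomial interpolation at $x_0,\dots,x_m$. We have $\mathrm{Po}_j'=\mathrm{Po}_{j-1}-\mathrm{Po}_j$, with $\mathrm{Po}_{-1}=0$, and $\mathrm{Po}_j(x)\le e^{2x}3^{-j}$. So the $(m+1)$-th derivative of $\mathrm{Po}_{N-1}$ is bounded on $[0,m/16]$ by $4^{m+1}e^{m/8}3^{1-N}$. Also,
$$\frac{\lambda_0}{(m+1)!}\prod_{j=1}^m|\lambda_0-x_j|\le\frac{\lambda_0\,m!}{(16m)^m}\le\lambda_016^{-m}.$$
The interpolation remainder formula and $e^{1/8}/4<1/3$ prove Eq.(14).

Now
$$\int\mathrm{Po}_N\,\mathrm d\mu\ge\frac nk2^{-N-1},\qquad\int\mathrm{Po}_N\,\mathrm d(\alpha_1-\alpha_0)=\frac n{kN}\int\mathrm{Po}_{N-1}\,\mathrm d\sigma .$$
Lemma 5 and $9^m\ge n\bar\Delta^2$ give
$$k\chi^2\lesssim n\varepsilon^4\lambda_0^2\,9^{-m}\sum_{N\ge2}(4/9)^N\lesssim c_2^2\,n\bar\Delta^2\,9^{-m}\le c_2^2 .$$

**Separating the divergences.** Under prior $i$, the total intensity of the $k$ cells has mean $n(1+2\omega_0+2\omega_1)$. The total intensity of the active cells has mean $n\omega_i$. Both variances are at most $k\int\lambda^2\mathrm d\mu\lesssim nm$. Hence
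$$D=D_i+O_p\Big((\varepsilon_0^2+\varepsilon^2)\sqrt{m/n}\Big),\qquad D_i:=\frac{8\Phi(\varepsilon_0)+\omega_i\Phi(\varepsilon)}{9+2\omega_0+2\omega_1}, \tag{15}$$
and $D_1-D_0\ge\Phi(\varepsilon)/24$.

If $\Delta\le n^{-1/2}$, take $\varepsilon_0=0$. Then $D=0$ under prior 0. Under prior 1, $D\gtrsim\rho_*$ with probability tending to one, and $\Delta=o(\rho_*)$.

If $\Delta>n^{-1/2}$, then $\omega_0\Phi(\varepsilon)\lesssim c_2\bar\Delta\le2c_2\Delta$. For small $c_2$, we can therefore choose $\varepsilon_0$ so that
$$D_0=\Delta-\min\{\Delta/2,\ \Phi(\varepsilon)/48\}.$$
Then $D_1\ge\Delta+\Phi(\varepsilon)/48$. By Eq.(13), the random term in Eq.(15) is $o_p(\min(\Delta,\rho_*))$, uniformly in $\Delta$.

In both cases, with probability tending to one, $D\le\Delta$ under prior 0 and $D\ge\Delta+c\rho_*$ under prior 1. □

## C Proof of Theorem 3

Here $m$ is fixed, and constants may also depend on $m$, $\kappa$ and $p_\pm$. The exponent $\kappa_m$ solves $\kappa_m(2+m/\beta)=m+1$.

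### Step 1. Upper bound for $0<\kappa<\kappa_m$

Choose $\kappa'$ with $\max(\kappa,\beta)<\kappa'<\kappa_m$, and divide the domain into $k\asymp n^{\kappa'/\beta}$ equal cubes. Then
$$k\ge n,\qquad k^{-\beta}=o(\Delta),\qquad k^m/n^{m+1}=o(\Delta^2).$$
Let $K$ be the kernel of the Lebesgue-orthogonal projection onto piecewise polynomials of degree at most $s_0$. It is bounded by $Ck$, and it vanishes unless its arguments share a cube.

On $L^2(P')$, define $L'g=\int K(\cdot,x)g(x)\,\mathrm dP'(x)$. The range of this self-adjoint operator is the space of those piecewise polynomials. Its nonzero eigenvalues are those of the $P'$-Gram matrix of a Lebesgue-orthonormal basis, so they lie in $[p_-,p_+]$.

Put $v=r-1$. For $1\le j\le m$,
$$\langle v,(L')^jv\rangle_{P'}=\int\prod_{i=1}^jK(z_{i-1},z_i)\ \mathrm d(P-P')(z_0)\ \mathrm d(P-P')(z_j)\prod_{i=1}^{j-1}\mathrm dP'(z_i).$$
Estimate this without bias by using empirical measures from $j+1$ disjoint subsamples of size $\lfloor n/(m+1)\rfloor$. The result is a signed sum of four multi-sample U-statistics.

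In each of them, the conditional mean of the kernel given $i\ge1$ arguments is $O(k^{i-1})$, and it vanishes unless these arguments share a cube. Both densities are bounded, so its second moment is $O(k^{i-1})$. By Hoeffding's decomposition, the variance is
$$O\Big(\sum_{i=1}^{j+1}\frac{k^{i-1}}{n^i}\Big)=o(\Delta^2).$$

The polynomial
$$\Psi(x)=1-\frac1{\tau_m}T_m\!\left(\frac{p_++p_--2x}{p_+-p_-}\right)$$
satisfies $\Psi(0)=0$, and $|\Psi-1|\le1/\tau_m$ on $[p_-,p_+]$. We can thus estimate $S=\langle v,\Psi(L')v\rangle_{P'}$ with error $o_p(\Delta)$, uniformly over the class. The squared distance from $v$ to the range of $L'$ is $O(k^{-\beta})$, so
$$(1-1/\tau_m)\|v\|_{P'}^2-o(\Delta)\le S\le(1+1/\tau_m)\|v\|_{P'}^2 .$$

We always have $D\asymp\|v\|_{P'}^2$. Among pairs with $D=O(\Delta)$, equicontinuity and the lower bound $p_-$ force $\|v\|_\infty\to0$ uniformly. For these pairs, $D=(\frac12f''(1)+o(1))\|v\|_{P'}^2$.

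Thresholding the estimate of $S$ therefore separates $D\le\Delta$ from $D\ge C\Delta$, with vanishing errors, for every $C>(\tau_m+1)/(\tau_m-1)$. If $\kappa\le\beta$, this holds for every $m$. Since $\tau_m\to\infty$, the last assertion of the theorem follows.

### Step 2. Lower bound for $\kappa>\kappa_{m+1}$

Choose $\kappa'\in(\kappa_{m+1},\kappa)$, and tile $[0,1]^d$ with $k\asymp n^{\kappa'/\beta}$ equal cells. With $\nu:=4n/k$, we have
$$\nu\to0,\qquad\Delta=o(k^{-\beta}),\qquad k\nu^{m+2}\Delta^2\to0 .$$

Fix an interval $[p_-',p_+']\subset(p_-,p_+)$ with $1$ in its interior, and let $\tau'$ be the corresponding value of $\tau_m$. Let $x_0,\dots,x_m$ be the extremal points of $T_m$ rescaled to this interval, with Lagrange basis $l_j$. Put $\sigma=\sum_jl_j(0)\delta_{x_j}$. Then
$$\int\mathrm d\sigma=1,\qquad\int x^i\,\mathrm d\sigma=0\quad(1\le i\le m).$$
The signs of the $l_j(0)$ alternate, so interpolating the rescaled $T_m$ gives $\sum_j|l_j(0)|=\tau'$. The positive and negative parts $\sigma_1,\sigma_0$ thus have masses
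$$\omega_1=(\tau'+1)/2,\qquad\omega_0=(\tau'-1)/2 .$$

Use the model of Lemma 5 with $\lambda=\nu x$ and no background cell. In the variable $x$, put $\alpha_i(\mathrm dx)=c\,\sigma_i(\mathrm dx)/x$. Let $\mu$ be $2(\alpha_0+\alpha_1)$ plus one atom, chosen so that $\mu$ has mass one and mean one. For small $c>0$, this atom lies in $[p_-',p_+']$.

By the law of large numbers, the density of $P'$ lies in $[p_-,p_+]$ with probability tending to one, and under prior $i$,
$$D=(1+o_p(1))\,c\,\omega_i\Phi(\varepsilon).$$
Fix $\delta\in(0,1)$ and choose $\varepsilon$ so that $c\,\omega_0\Phi(\varepsilon)=(1-\delta)\Delta$. This amplitude is admissible because $\Delta=o(k^{-\beta})$.

It remains to bound $k\chi^2$. We have
$$\int\mathrm{Po}_N(\nu x)\,\mathrm d(\alpha_1-\alpha_0)=\frac{c\,\nu^N}{N!}\int e^{-\nu x}x^{N-1}\,\mathrm d\sigma .$$
For $2\le N\le m+1$, expanding the exponential and using the vanishing moments shows that this is $O(\nu^{m+2})$. For $N\ge m+2$, it is $O((\nu p_+)^N/N!)$. The denominator in Lemma 5 is at least a constant times $(\nu p_-)^N/N!$. Hence
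$$k\chi^2\lesssim k\nu^{m+2}\varepsilon^4\to0 .$$

Consequently,
$$\liminf_{n\to\infty}\frac{\Delta+\rho_n^{\mathrm b}(\Delta)}\Delta\ge(1-\delta)\frac{\tau'+1}{\tau'-1}.$$
Letting $\delta\to0$ and $p_\pm'\to p_\pm$ completes the proof. □

## References

Arias-Castro, E., Pelletier, B., & Saligrama, V. (2018). Remember the curse of dimensionality: The case of goodness-of-fit testing in arbitrary dimension. *Journal of Nonparametric Statistics*, 30.

Bach, F., & Moulines, E. (2013). Non-strongly-convex smooth stochastic approximation with convergence rate O(1/n). *Advances in Neural Information Processing Systems 26*.

Birgé, L., & Massart, P. (1995). Estimation of integral functionals of a density. *Annals of Statistics*, 23.

Canonne, C. L., Jain, A., Kamath, G., & Li, J. (2022). The price of tolerance in distribution testing. *Conference on Learning Theory*.

Chan, S.-O., Diakonikolas, I., Valiant, G., & Valiant, P. (2014). Optimal algorithms for testing closeness of discrete distributions. *ACM-SIAM Symposium on Discrete Algorithms*.

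Hagrass, O., Sriperumbudur, B. K., & Li, B. (2024). Spectral regularized kernel two-sample tests. *Annals of Statistics*, 52.

Holzmann, H., & Meister, A. (2026). Local polynomial density ratio estimation. arXiv:2609.38412.

Ingster, Yu. I. (1987). Minimax testing of nonparametric hypotheses on a distribution density in the $L_p$ metrics. *Theory of Probability and Its Applications*, 31.

Kolmogorov, A. N., & Tikhomirov, V. M. (1959). ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Matematicheskikh Nauk*, 14.

Kong, W., & Valiant, G. (2018). Estimating learnability in the sublinear data regime. *Advances in Neural Information Processing Systems 31*.

Krishnamurthy, A., Kandasamy, K., Póczos, B., & Wasserman, L. (2014). Nonparametric estimation of Rényi divergence and friends. *International Conference on Machine Learning*.

Liu, L., Mukherjee, R., Newey, W. K., & Robins, J. M. (2017). Semiparametric efficient empirical higher order influence function estimators. arXiv:1705.07577.

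McClean, A., Balakrishnan, S., Kennedy, E. H., & Wasserman, L. (2024). Double cross-fit doubly robust estimators: Beyond series regression. arXiv:2403.15175.

Newey, W. K., & Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

Nguyen, X., Wainwright, M. J., & Jordan, M. I. (2010). Estimating divergence functionals and the likelihood ratio by convex risk minimization. *IEEE Transactions on Information Theory*, 56.

Orlitsky, A., Suresh, A. T., & Wu, Y. (2016). Optimal prediction of the number of unseen species. *Proceedings of the National Academy of Sciences*, 113.

Robins, J., Li, L., Tchetgen, E., & van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. In *Probability and Statistics: Essays in Honor of David A. Freedman*. Institute of Mathematical Statistics.

Sugiyama, M., Suzuki, T., Itoh, Y., Kanamori, T., & Kimura, M. (2011). Least-squares two-sample test. *Neural Networks*, 24.

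Valiant, G., & Valiant, P. (2011). The power of linear estimators. *IEEE Symposium on Foundations of Computer Science*.

Wu, Y., & Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory*, 62.
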